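\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\begin{document}

\begin{center}
{\large\bf THE ENTROPY THAT A RANDOM POTENTIAL NEEDS\\
TO INDUCE UNIVERSAL LEVEL CORRELATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An $N\times N$ potential $V$ from the Gaussian unitary ensemble produces sine-kernel correlations in the bulk of $H_0+V$ for every bounded deterministic $H_0$. We determine how random $V$ must be in order to do the same. At a fixed energy the least possible Shannon entropy is $(2+o(1))\log N$. If the energy is averaged over $[-w,w]$, with $w\le1$, it is $(1+o(1))\log[N^2/(1+Nw)]$. The lower bound assumes nothing on $V$ except its entropy. When this is at most $(2-\delta)\log N$, we construct an $H_0$ of small norm which, with probability bounded below, removes most of the levels from a mesoscopic interval. The same construction excludes potentials which are uniformly Lipschitz functions of two real parameters. The potentials which attain the bound are obtained by sampling and are not explicit.
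\end{abstract}

\section{Introduction}

Two facts are known about the levels $\lambda_1\le\dots\le\lambda_N$ of $H_0+W$, when $H_0$ is a deterministic Hermitian matrix and $W$ has the Gaussian unitary (GUE) weight $\exp(-\frac N2\Tr W^2)$. We write $\tr=N^{-1}\Tr$.

a) Their density is given by Pastur's equation \cite{Pastur}. For a Hermitian matrix $A$ and $\im z>0$, let $m=m_A(z)$ be the solution of
\begin{equation}\label{pastur}
m=\tr\,(A-z-m)^{-1},\qquad \im m>0 .
\end{equation}
It extends continuously to the real axis \cite{Biane}. We put $\rho_A(E)=\pi^{-1}\im m_A(E)$. The large $N$ density of states is $\rho_{H_0}$.

b) Their short-distance correlations do not depend on $H_0$. The sine process is the point process with correlation functions
\begin{equation}
\det\left[\frac{\sin\pi(x_i-x_j)}{\pi(x_i-x_j)}\right].
\end{equation}
For every sequence $H_0$ with $\sup_N\|H_0\|<\infty$ and $\liminf\rho_{H_0}(0)>0$, the correlation functions of the points $N\rho_{H_0}(0)\lambda_a$ converge weakly to these. Hence the points converge in law to the sine process. Other energies are reached by shifting $H_0$.

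Property b) was found by Br\'ezin and Hikami \cite{BH}. Proofs were developed in \cite{Johansson,Shcherbina}, and the form just stated is contained in the bulk universality result of \cite{EKS}. Br\'ezin and Hikami conjectured that it is also insensitive to the distribution of the potential. Results of this kind have since been proved for independent or weakly correlated entries \cite{LSSY,EKS} and for unitarily invariant potentials \cite{CL}. The smallest admissible \emph{strength} of a Gaussian potential is studied in \cite{CNV}. Here we ask for the smallest admissible \emph{amount of randomness}.

Let $w=w_N\in[0,1]$, let $V=V_N$ be random Hermitian matrices, and let $E$ be uniform on $[-w,w]$ and independent of $V$. We call $V$ \emph{$w$-universal} if, for every deterministic sequence $H_0$ with
\begin{equation}
\sup_N\|H_0\|<\infty,\qquad \liminf_{N}\ \min_{|x|\le w}\rho_{H_0}(x)>0 ,
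\end{equation}
the points $N\rho_{H_0}(E)\,(\lambda_a(H_0+V)-E)$ converge in law to the sine process. The case $w=0$ is that of a fixed energy. The matrix $H_0$ may depend on the law of $V$, but not on its value. The entropy is $S(V)=-\sum_A \PP(V=A)\log \PP(V=A)$ if $V$ is discrete, and $S(V)=\infty$ otherwise.

\begin{theorem}\label{t1}
Let $w_N\in[0,1]$ and $S_N\ge0$ be given. There is a $w$-universal potential with $S(V_N)\le S_N$ for all large $N$ if and only if
\begin{equation}\label{threshold}
\liminf_{N\to\infty}\ \frac{S_N}{\log\left[N^2/(1+Nw_N)\right]}\ \ge\ 1 .
\end{equation}
\end{theorem}

Thus the cost of b) is $2\log_2N$ random bits to leading order, and half of that after an average over a finite range of energies. The main point is the lower bound. Let $\cN_H(\eta)$ be the number of eigenvalues of $H$ in $[-\eta,\eta]$, and let $\|A\|_2=(\tr AA^*)^{1/2}$.

\begin{theorem}\label{t2}
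For all $\delta,\theta,\Lambda\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $V$ be a random Hermitian matrix such that either

(i) $S(V)\le(2-\delta)\log N$, or

(ii) with probability at least $\delta$, $V$ lies in the image of a deterministic map $v$ on $[0,1]^2$ with $\|v(x)-v(y)\|_2\le|x-y|/\delta$.

\noindent Then there are a deterministic $H_0$ with $\|H_0\|\le\Lambda$ and a number $\eta\in[N^{-1+c},\Lambda]$ such that
\begin{equation}\label{hole}
\PP\left(\cN_{H_0+V}(\eta)\le\theta N\eta\right)\ge c .
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
For all sequences $w_N\in[0,1]$ and $\omega_N\to\infty$ there is a $w$-universal potential with $\|V\|\le4$ which, for large $N$, takes at most $\omega_NN^2\log N/(1+Nw_N)$ values.
\end{theorem}

The closest earlier work is the quenched universality of Cipolloni, Erd\H os and Schr\"oder \cite{CES}. They fix the deterministic matrices, then freeze a typical Wigner matrix, and show that a single real random variable suffices to generate the universal gap statistics. Their exceptional set of Wigner matrices depends on the deterministic matrices. Theorem \ref{t2} shows that, at a fixed energy, neither one nor two Lipschitz parameters can serve all $H_0$ at once. Perturbations which do serve every matrix, with a nearly linear number of random bits, are known for the different purpose of controlling condition numbers and minimal gaps \cite{SSZ,CDDR}. We know of no earlier lower bound on the randomness required for b).

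The exponent $2$ reflects the $N^2$ real parameters of $H_0$. We use them to push the levels away from the origin for many values of $V$ simultaneously. The difficulty is that these values are arbitrary: they may cluster on all scales, and the perturbations intended for different values interfere. In Section 2 we introduce a distance between potentials. In Sections 3 and 4 we show that the interference decays almost like its inverse square. In Section 5 we find a scale above which the law of $V$ has dimension less than two, so that the interference is summable. Section 6 contains the upper bound.

\section{The density of states and a distance between potentials}

We fix $\theta\in(0,1)$ and put $u_0=\theta^3/2$. In Sections 2 to 4 the constants $C,c>0$ depend only on $\theta$. In particular no bound on the norm of the matrices is needed. We write $\langle A,B\rangle=\tr AB^*$.

Let $M=M_A(z)=(A-z-m)^{-1}$. The imaginary part of (\ref{pastur}) gives
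\begin{equation}\label{ward}
\|M\|_2^2=\frac{\im m}{\im z+\im m}\le1,\qquad |m|\le1 .
\end{equation}
If $M',m'$ correspond to a second pair $A',z'$, it follows that
\begin{equation}\label{stab}
\re(1-\tr MM')\ge\tfrac12\|M-M'^*\|_2^2\ge\tfrac12(\im m+\im m')^2 .
\end{equation}
Since $dm/dz=\tr M^2/(1-\tr M^2)$, we obtain
\begin{equation}\label{holder}
\left|(\im m_A(z))^3-(\im m_A(z'))^3\right|\le\tfrac32|z-z'|
\end{equation}
in the closed upper half plane.

We call $A$ \emph{regular} if $\im m_A(0)\ge\theta$. In that case $\im m_A(iu)\ge\theta/2$ for $0\le u\le u_0$. Otherwise $\im m_A(iu_0)\le2\theta$. Take the trace of
\[
M-M'=M(A'-A+z-z'+m-m')M'
\]
and solve for $m-m'$ with the help of (\ref{stab}). For regular $A,A'$ and $u,u'\in[0,u_0]$ this gives
\begin{equation}\label{lip}
|m_A(iu)-m_{A'}(iu')|+\|M_A(iu)-M_{A'}(iu')\|_2\le C(\|A-A'\|_2+|u-u'|).
\end{equation}

For regular $A$ the matrix $M_A(0)$ is a unit vector, by (\ref{ward}). We define
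\begin{equation}
d(A,A')=\left|1-\langle M_A(0),M_{A'}(0)\rangle\right|\le2 .
\end{equation}
For unit vectors $a,a',b$ one has $\|a-b\|_2^2\le2|1-\langle a,b\rangle|$ and
\begin{equation}\label{tri}
1-\langle a,a'\rangle=(1-\langle a,b\rangle)+(1-\langle b,a'\rangle)-\langle a-b,a'-b\rangle .
\end{equation}
Hence $\sqrt d$ satisfies the triangle inequality. It is the classical non-isotropic distance on a complex sphere \cite{Rudin}.

We need two properties of $d$. First, let $x=\langle M_A(iu),M_{A'}(iu')\rangle$. We have $|1-x|\ge(u+u')/4$ by (\ref{ward}), and $|1-x|\ge d(A,A')-C(u+u')$ by (\ref{lip}). Therefore
\begin{equation}\label{far}
|x|\le1,\qquad |1-x|\ge c\,(d(A,A')+u+u').
\end{equation}
By (\ref{stab}), this holds also for $x=\tr M_A(iu)M_{A'}(iu')$.

Second, suppose that $d(A,A')\le\varepsilon\eta$, with $\varepsilon\le1$ and $\eta\le u_0$. Write $M_A(iu)|_{u=\eta}=a+b$ with $a=M_A(0)$, and likewise for $A'$. Then $\|b\|_2,\|b'\|_2\le C\eta$ and $\|a-a'\|_2\le\sqrt{2\eta}$, so that
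\[
\langle a+b,a'+b'\rangle=\langle a,a'\rangle+\langle b,a\rangle+\langle a',b'\rangle+O(\eta^{3/2}).
\]
The resolvent identity gives
\[
\langle b,a\rangle=\frac{-i\eta}{i\eta+m_A(i\eta)-\overline{m_A(0)}}=-\frac{\eta}{2\im m_A(0)}+O(\eta^2).
\]
As $|m_A(0)-m_{A'}(0)|\le\|a-a'\|_2$, we conclude that
\begin{equation}\label{near}
1-\langle M_A(i\eta),M_{A'}(i\eta)\rangle=\frac{\eta}{\im m_A(0)}+O(\varepsilon\eta+\eta^{3/2}).
\end{equation}

\section{Two Hamiltonians with the same random part}

We now compare $A+W$ and $A'+W$, with the same GUE matrix $W$. A local law for two resolvents of such matrices was proved in \cite{CEHK}, for bounded $A,A'$, together with a rule which predicts the size of longer products. We need four resolvents, and we cannot afford the usual loss of a small power of $N$. We therefore give a complete derivation. It combines the random characteristics of von Soosten and Warzel \cite{SW} with the method of closing a hierarchy of resolvent products used in \cite{CEHK} and the works cited there.

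Fix $\gamma\in(0,1/2)$ and $\xi=\gamma/10$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$, uniformly in the matrices and spectral parameters. Let $Z$ be a continuous complex local martingale with $Z_0=0$ and quadratic variation $[Z]$. The exponential martingale inequality, applied on dyadic ranges of $[Z]$, shows that for fixed $k$, with overwhelming probability,
\begin{equation}\label{mart}
|Z_t|\le N^\xi([Z]_t+N^{-k})^{1/2}\quad\text{whenever }[Z]_t\le N^k .
\end{equation}

\medskip\noindent\emph{One resolvent.}
Let $W_t$ be a Hermitian Brownian motion with $W_1=W$. Thus $dW\,P\,dW=\tr P\,dt$, and $\tr(P\,dW)$ has quadratic variation $N^{-2}\|P\|_2^2\,dt$. Take $z$ with $N^{-1+\gamma}\le\im z\le1$ and $\im(z+m)\ge u_0$, where $m=m_A(z)$. Define
\[
G_t=(A+W_t-z_t)^{-1},\qquad \frac{dz_t}{dt}=-\tr G_t,\qquad z_0=z+m .
\]
Then $G_0=M_A(z)$, and It\^o's formula gives
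\begin{equation}\label{flow}
dG_t=-G_t\,dW_t\,G_t,\qquad \|G_t\|_2^2=\frac{\im\tr G_t}{\im z_t}=-\frac d{dt}\log\im z_t .
\end{equation}
Stop the flow when $|z_t-z-(1-t)m|$ reaches $N^{-1+2\xi}$. Until then $\im z_t\ge c(\im z+1-t)$. The quadratic variation of $\tr G_t$ is at most
\[
N^{-2}\int_0^t(\im z_s)^{-3}\im\tr G_s\,ds\le(N\im z_t)^{-2}.
\]
Hence (\ref{mart}) gives the first bound below. Its time integral is $O(N^{-1+\xi}\log N)$, so the flow is not stopped. With overwhelming probability, for all $t\le1$,
\begin{equation}\label{one}
|\tr G_t-m|\le\frac{2N^\xi}{N\im z_t},\qquad |z_t-z-(1-t)m|<N^{-1+2\xi}.
\end{equation}
In particular $z_1-z=o(\im z)$. For $z=iu$ we deduce that
\begin{equation}\label{count}
\cN_{A+W}(u)\le2Nu\,\im\tr(A+W-iu)^{-1}\le2Nu\,(\im m_A(iu)+o(1)).
\end{equation}

\medskip\noindent\emph{Products of resolvents.}
Let $A,A'$ be regular, possibly equal, and let $N^{-1+\gamma}\le\eta\le N^{-\gamma}$. We put
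\[
D=\eta+d(A,A'),\qquad \cU=\{2^k\eta:\ k\ge0,\ 2^k\eta\le u_0\},
\]
and $G(u)=(A+W-iu)^{-1}$, $G'(u)=(A'+W-iu)^{-1}$.

\begin{proposition}\label{p1}
With overwhelming probability,
\begin{equation}\label{four}
\tr\left[(\im G(u)\,\im G'(\eta))^2\right]\le\frac{C}{\eta D^2}\qquad\text{for all }u\in\cU .
\end{equation}
If $d(A,A')\le\varepsilon\eta$ with $\varepsilon\le1$, then also, with overwhelming probability,
\begin{equation}\label{align}
\|G(\eta)-G'(\eta)\|_2^2\le(C\varepsilon+o(1))/\eta .
\end{equation}
\end{proposition}

To prove this we consider two families of processes. The first consists of the flows $G^u_t$ for $A$ and $z=iu$, $u\in\cU$, and of their adjoints. The second is defined in the same way from $A'$. Each member $R$ is a normal matrix and satisfies $dR=-R\,dW R$. Put
\[
\eta_t=\eta+1-t,\qquad D_t=D+1-t,\qquad \Psi_t=\frac1{\eta_tD_t^2}.
\]
As long as (\ref{one}) holds, $\im z^u_t$ is comparable to $u+1-t$, and
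\begin{equation}\label{triv}
\|R\|\le C/\eta_t,\qquad\|R\|_2^2\le C/\eta_t .
\end{equation}

For $n=2,3,4$, let $X_n=\tr R_1\cdots R_n$ denote any product whose factors are taken alternately from the two families. There are $O(\log^4N)$ such products. By It\^o's formula,
\begin{align}
dX_2&=X_2^2\,dt+dZ_2,\nonumber\\
dX_3&=(\tr R_1R_2+\tr R_2R_3+\tr R_3R_1)X_3\,dt+dZ_3,\label{ito}\\
dX_4&=\Big(X_4\sum_{k=1}^4\tr R_kR_{k+1}+\tr R_1R_2R_3\ \tr R_3R_4R_1\nonumber\\
&\hspace{35mm}+\tr R_2R_3R_4\ \tr R_4R_1R_2\Big)dt+dZ_4,\nonumber
\end{align}
where indices are cyclic and $dZ_n=-\sum_k\tr(R_kR_{k+1}\cdots R_{k+n}\,dW)$.

Let $x$ be the initial value of $X_2$, and let $x_t=x/(1-tx)$ be the solution without noise. Since $|x|\le1$, the number $|1-tx|$ is comparable to $|1-x|+1-t$. Thus (\ref{far}) gives, for $s\le t$,
\begin{equation}\label{ricc}
|x_t|\le\frac C{D_t},\qquad\left|\frac{1-sx}{1-tx}\right|\le C\frac{D_s}{D_t}.
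\end{equation}
We stop all the processes when (\ref{one}) fails for some flow, or when one of the inequalities
\begin{equation}\label{boot}
|X_2-x_t|<\frac{N^{2\xi}}{N\eta_tD_t},\qquad|X_4|<\Psi_t\log N
\end{equation}
fails for some product. They hold at $t=0$. Up to the stopping time we have $|X_2|\le C/D_t$.

\medskip\noindent\emph{Size of the noise.}
Every $R$ of the first family satisfies
\begin{equation}\label{abs}
|R|\le C+C\sum_{v\in\cU}\im G^v_t ,
\end{equation}
and similarly for the second. Indeed $|z^u_t-z^v_t|\le C(u+v)$, by (\ref{lip}) and (\ref{one}). For real $\lambda$ put $s=|\lambda-z_t^u|\ge u/2$. If $s\ge u_0/4$, the constant term in (\ref{abs}) suffices. Otherwise there is $v\in\cU\cap[2s,4s]$, and then $\im(\lambda-z^v_t)^{-1}\ge c/s$.

Let $R_1,R_3$ be in one family and $R_2$ in the other. We insert (\ref{abs}) twice in $\tr(|R_1|R_2|R_3|R_2^*)$. The terms with two imaginary parts are combinations of products $X_4$. In those with one, we use the identity $G_tG_t^*=\im G_t/\im z_t$ and get $O(1/\eta_tD_t)$. The remaining term is $O(1/\eta_t)$. Since $D_t\le4$,
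\begin{equation}\label{link}
\left\||R_1|^{1/2}R_2|R_3|^{1/2}\right\|_2^2\le C\Psi_t\log^3N .
\end{equation}
Consequently $\|R_1R_2R_3\|_2^2\le C\eta_t^{-2}\Psi_t\log^3N$. This bounds the words in $dZ_2$ and, with (\ref{triv}), two of the three words in $dZ_3$. For the third we use H\"older's inequality and the same identity:
\[
\|R_2R_3R_1R_2\|_2^2\le\|R_2R_3\|_4^2\,\|R_1R_2\|_4^2\le C\eta_t^{-4}\Psi_t\log N .
\]
In a word $R_1R_2R_3R_4R_1$ of $dZ_4$ we write $R_3=|R_3|^{1/2}U|R_3|^{1/2}$ with $U$ unitary. We then apply (\ref{link}) twice, with $\|PP'\|_2^2\le N\|P\|_2^2\|P'\|_2^2$. The rates $\sigma_n^2=d[Z_n]/dt$ therefore obey
\begin{equation}\label{rates}
\sigma_2^2\le\frac{C\log^3N}{N^2\eta_t^3D_t^2},\qquad
\sigma_3^2\le\frac{C\log^3N}{N^2\eta_t^5D_t^2},\qquad
\sigma_4^2\le\frac{C\Psi_t^2\log^6N}{N\eta_t^2}.
\end{equation}

\medskip\noindent\emph{Integration.}
Suppose that $dX=(\alpha X+\beta)dt+dZ$, with $|\alpha_t|\le C/\eta_t$ and $d[Z]=\sigma^2dt$ as in (\ref{rates}). Put $\Phi_{s,t}=\exp\int_s^t\alpha$, so that $|\Phi|^{\pm1}\le N^C$. We apply (\ref{mart}) to $\int\Phi_{t_0,s}^{-1}dZ_s$. With overwhelming probability, for all $t\ge t_0$ up to the stopping time,
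\begin{equation}\label{duh}
|X_t|\le|\Phi_{t_0,t}X_{t_0}|+\int_{t_0}^t|\Phi_{s,t}\beta_s|\,ds
+N^\xi\Big(\int_{t_0}^t|\Phi_{s,t}|^2\sigma_s^2\,ds\Big)^{1/2}+N^{-10}.
\end{equation}

For $X=X_2-x_t$ we take $t_0=0$, $\alpha=2x_t$ and $\beta=X^2$. By (\ref{ricc}), $|\Phi_{s,t}|\le CD_s^2/D_t^2$. Using (\ref{boot}), (\ref{rates}) and $D_s/\eta_s\le D_t/\eta_t$, we find
\begin{equation}\label{two}
|X_2-x_t|\le C\,\frac{N^{4\xi-\gamma}+N^\xi\log^2N}{N\eta_tD_t}.
\end{equation}

For $X_3$ and $X_4$ we take $t_0=\max(0,1-D)$. We claim that
\begin{equation}\label{claim}
|X_3|\le\frac C{\eta_tD_t},\qquad|X_4|\le C\Psi_t .
\end{equation}
For $t\le t_0$, $\eta_t$ and $D_t$ are comparable, and (\ref{claim}) follows from $|X_n|\le C\eta_t^{1-n}$, a consequence of (\ref{triv}). For $t\ge t_0$, both $D_t$ and $\eta_{t_0}$ are comparable to $D$, and $\int_{t_0}^t|X_2|\,ds\le C$.

The only coefficient in the equation for $X_3$ which is not of the type $X_2$ is $\tr R_3R_1$. Its modulus is at most $\frac12(\|R_1\|_2^2+\|R_3\|_2^2)$. The second identity in (\ref{flow}) then gives $|\Phi_{s,t}|\le C\eta_s/\eta_t$, and (\ref{duh}) yields
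\[
|X_3|\le\frac C{\eta_tD}\left(1+\frac{N^\xi\log^2N}{N\eta_t}\right).
\]
For $X_4$ we now have $|\Phi_{s,t}|\le C$ and $|\beta_s|\le C(\eta_sD)^{-2}$. Hence
\[
|X_4|\le\frac C{D^3}+\frac C{\eta_tD^2}+C\Psi_t\frac{N^\xi\log^3N}{\sqrt{N\eta_t}} ,
\]
which proves (\ref{claim}).

The bounds (\ref{two}) and (\ref{claim}) improve on (\ref{boot}), so with overwhelming probability nothing is stopped. At $t=1$ we have $\im G(u)\le2\im G^u_1$ by (\ref{one}), and similarly for $A'$. Since $\tr PP'PP'$ is increasing in each of $P,P'\ge0$, (\ref{four}) follows from (\ref{claim}).

For (\ref{align}) we may replace $G(\eta)$ and $G'(\eta)$ by the flows at $t=1$, with an error $o(\eta^{-1/2})$ in $\|\cdot\|_2$. We expand the square and apply (\ref{two}) to the pairs $(A,A)$, $(A',A')$ and $(A,A')$. Each term is $(1-x)^{-1}+o(1/\eta)$, with $|1-x|\ge c\eta$. By (\ref{near}), the three values of $1-x$ agree up to $O(\varepsilon\eta+\eta^{3/2})$. This completes the proof of Proposition \ref{p1}.

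\section{Opening a hole in the spectrum}

Let $g$ be the odd continuous function equal to $x/\theta$ on $[0,\theta]$, to $1$ on $[\theta,1]$, to $2-x$ on $[1,2]$, and to $0$ beyond. With $H=A+W$ we define
\begin{equation}
B_A=\eta\,g(H/\eta),\qquad Q_A=\max(\eta,|H|)^{-1}.
\end{equation}
Adding $B_A$ to $H$ expels from $(-\eta,\eta)$ all the levels except those in $(-\theta\eta,\theta\eta)$. We must know how many return under a further Hermitian perturbation $Y$.

Write $Q=Q_A$. By a change of rank at most $\cN_H(\theta\eta)$ we turn $H+B_A$ into a function $\tilde H$ of $H$ with $|\tilde H|\ge Q^{-1}$. For $|E|\le\eta/2$, all the eigenvalues of $Q^{1/2}(\tilde H-E)Q^{1/2}$ then have modulus at least $1/2$. By a change of rank at most $4\Tr(QY)^2$ we turn $Y$ into $\tilde Y$ with $\|Q^{1/2}\tilde YQ^{1/2}\|<1/2$. Thus $\tilde H+\tilde Y$ has no eigenvalue in $[-\eta/2,\eta/2]$. A change of rank $k$ brings at most $k$ eigenvalues into this interval. We have obtained a bound of the Birman--Schwinger type,
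\begin{equation}\label{BS}
\cN_{A+W+B_A+Y}(\eta/2)\le\cN_{A+W}(\theta\eta)+4\Tr\left[(Q_AY)^2\right].
\end{equation}

Let $A,A',\eta,D$ be as in Proposition \ref{p1}. We first take $Y=B_{A'}$. In an eigenbasis of $B_{A'}$ one sees that $\Tr(QB_{A'})^2\le\Tr(Q|B_{A'}|)^2$. With $T=\im G'(\eta)$ we have
\[
|B_{A'}|\le5\eta^2T,\qquad Q\le\frac CD+C\sum_{u\in\cU,\ u\le D}\im G(u).
\]
The triangle inequality, (\ref{four}) and $\|T\|_2^2\le C/\eta$ give $\|T^{1/2}QT^{1/2}\|_2\le C\eta^{-1/2}D^{-1}\log(2D/\eta)$ with overwhelming probability. The trace $\Tr(QB_{A'})^2$ never exceeds $N$, so the exceptional event is negligible, and
\begin{equation}\label{interf}
\EE\Tr\left[(Q_AB_{A'})^2\right]\le CN\eta\left(\frac\eta D\right)^2\log^2\frac{2D}\eta .
\end{equation}

Next we take $Y=B_{A'}-B_A$. Since $g$ is Lipschitz with compact support, $|g(x)-g(y)|\le C|(x-i)^{-1}-(y-i)^{-1}|$. Expanding in the eigenvectors of $A+W$ and $A'+W$, we get $\|Y\|_2\le C\eta^2\|G(\eta)-G'(\eta)\|_2$. As $Q\le1/\eta$, (\ref{align}) shows that
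\begin{equation}\label{same}
\EE\Tr\left[(Q_A(B_{A'}-B_A))^2\right]\le(C\varepsilon+o(1))N\eta
\quad\text{if }d(A,A')\le\varepsilon\eta .
\end{equation}
Thus the perturbation designed for $A'$ works for its close neighbours as well, and disturbs distant matrices only weakly.

\section{Construction of the deterministic Hamiltonian}

\begin{proposition}\label{p2}
Let $\delta,\theta\in(0,1)$ and $\gamma=\delta/20$. Suppose that $V$ lies with probability at least $\delta$ in a Borel set whose regular elements are covered by at most $N^{2-\delta}$ Borel sets of $d$-diameter at most $1/N$. Then for $N\ge N_0(\delta,\theta)$ there are a deterministic $H_0$ with $\|H_0\|\le3$ and $\eta'\in[\frac12N^{-1+\gamma},1]$ such that
\[
\PP\left(\cN_{H_0+V}(\eta')\le20\,\theta N\eta'\right)\ge c(\delta,\theta)>0 .
\]
\end{proposition}

We shall choose $H_0$ at random, independently of $V$, and then freeze it. Recall that $\|W\|\le5/2$ with overwhelming probability. If $V$ is non-regular with probability at least $\delta/2$, we take $\eta'=u_0$. By (\ref{count}) and Fubini's theorem, some value of $W$ then serves as $H_0$.

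Otherwise, let $\nu$ be the law of $V$ restricted to the regular matrices, and let $\cB(A,r)=\{A':d(A,A')\le r\}$. The covering sets have total $\nu$-mass at least $\delta/2$. Discarding the light ones, we find a set of mass at least $\delta/4$ on which
\begin{equation}\label{heavy}
\nu(\cB(A,1/N))\ge\tfrac\delta4N^{\delta-2}.
\end{equation}

\medskip\noindent\emph{Choice of the scale.}
We use a discrete form of the rising sun lemma. Put $\kappa=2-\delta/2$, $\ell=\log_4N$ and $r_n=2\cdot4^{-n}$. Let $n_1$ be the largest $n$ with $r_n\ge N^{-1+\gamma}$. For $A$ satisfying (\ref{heavy}), consider
\[
\psi(n)=\kappa n+\log_4\nu(\cB(A,r_n)),\qquad0\le n\le n_1 .
\]
We have $\psi(0)\le0$, $\psi(n+1)\le\psi(n)+2$, and $\psi(n_1)\ge(\delta/2-2\gamma)\ell-O(1)$. Hence $\psi$ attains a new maximum at least $(\delta/4-\gamma)\ell-O(1)$ times. At most $2\gamma\ell+O(1)$ of these times have $r_n>N^{-2\gamma}$, and at least $\delta\ell/11$ remain.

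Since $n_1\le\ell$, an average over $n$ gives a single $r=r_n\in[N^{-1+\gamma},N^{-2\gamma}]$ and a set of \emph{good} matrices, of mass at least $\delta^2/50$, on which
\begin{equation}\label{good}
\nu(\cB(A,4^kr))\le4^{\kappa k}\,\nu(\cB(A,r))\qquad\text{for all }k\ge0 .
\end{equation}
Taking $k=n$, we see that each good $A$ has $\nu(\cB(A,r))\ge\frac\delta2(r/2)^\kappa$.

Choose a maximal family of good matrices $A_1,\dots,A_J$ whose balls $\cB(A_j,r)$ are disjoint, and let $\Omega$ be the union of these balls. The balls $\cB(A_j,4r)$ cover the good set, by the triangle inequality for $\sqrt d$. Therefore
\begin{equation}\label{vitali}
\nu(\Omega)\ge\delta^2/800,\qquad J\le C_\delta\,r^{-\kappa}.
\end{equation}

Let $\varepsilon\le\theta$ be a constant to be fixed below. Put $\eta=r/\varepsilon$, which is at most $N^{-\gamma}$ for large $N$, and $D_j=\eta+d(A,A_j)$. For $x\ge1$ we have $x^{-2}\log^22x\le C_\delta x^{-2+\delta/4}$. Summing over the shells in (\ref{good}), we get
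\begin{align}
\sum_j\int\left(\frac\eta{D_j}\right)^2\log^2\frac{2D_j}\eta\,d\nu(A)
&\le\frac{C_\delta}{\varepsilon^2}\sum_j\sum_{k\ge0}4^{-(2-\delta/4)k}\,\nu(\cB(A_j,4^kr))\nonumber\\
&\le C_\delta\,\varepsilon^{-2}\nu(\Omega).\label{sum}
\end{align}
The series converges because $\kappa<2$. This is where the constant $2$ of Theorem \ref{t1} comes from.

\medskip\noindent\emph{Choice of $H_0$.}
Let $s_1,\dots,s_J$ be independent of each other and of $W$ and $V$. Each equals $+1$ with probability $p$, $-1$ with probability $p$, and $0$ otherwise. We set
\begin{equation}
H_0=W+\sum_{j=1}^Js_jB_{A_j}.
\end{equation}
For independent signs and Hermitian matrices $B_j$ one has $\PP(\|\sum\pm B_j\|\ge t)\le2N\exp(-t^2/2\|\sum B_j^2\|)$ \cite{Tropp}. Here $\|\sum B_{A_j}^2\|\le J\eta^2\le C_\delta\varepsilon^{-2}N^{-\gamma\delta}$. Conditioning on $W$ and on the $|s_j|$, we conclude that $\|H_0\|\le3$ with probability $1-o(1)$.

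If $A\in\cB(A_j,r)$ and $s_j=1$, then $A+H_0=A+W+B_A+Y$, with
\[
Y=(B_{A_j}-B_A)+\sum_{k\ne j}s_kB_{A_k}.
\]
We insert this in (\ref{BS}). The cross terms have zero mean. By (\ref{count}), (\ref{interf}) and (\ref{same}),
\[
\frac{\EE\left[\cN_{A+H_0}(\eta/2)\mid s_j=1\right]}{N\eta}
\le2\theta+C\varepsilon+o(1)+Cp\sum_k\left(\frac\eta{D_k}\right)^2\log^2\frac{2D_k}\eta .
\]
By (\ref{sum}), the average of the right side over $A\in\Omega$ is at most $2\theta+C\varepsilon+o(1)+CC_\delta\,p\,\varepsilon^{-2}$. We fix first $\varepsilon$ and then $p$, independently of $N$, so that this is at most $5\theta$. Markov's inequality gives, for the joint law of $V$ and $H_0$,
\[
\PP\left(\cN_{V+H_0}(\eta/2)\le10\,\theta N\eta\right)\ge\tfrac12\,p\,\nu(\Omega).
\]
Some value of $H_0$ with $\|H_0\|\le3$ achieves half of this probability. With $\eta'=\eta/2$ and (\ref{vitali}), Proposition \ref{p2} is proved.

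\medskip\noindent\emph{Proof of Theorem \ref{t2}.}
We apply Proposition \ref{p2} to $3V/\Lambda$, with $\delta/4$ and $\theta\Lambda/60$ in place of $\delta$ and $\theta$. Multiplying the resulting $H_0$ and $\eta'$ by $\Lambda/3$ gives (\ref{hole}). It remains to check the covering hypothesis.

In case (i), we apply Markov's inequality to minus the logarithm of the probability of the value taken by $V$. It shows that the values of probability at least $N^{-2+\delta/2}$ have total mass at least $\delta/4$. There are at most $N^{2-\delta/2}$ of them, and we cover them by single points.

In case (ii), we cut the square into $O(N)$ cells whose side is a small multiple of $N^{-1/2}$. By (\ref{lip}), the vectors $M_A(0)$ of the regular matrices coming from one cell are within $\frac14N^{-1/2}$ of one of them, say $b$. For two such vectors, (\ref{tri}) gives
\[
|1-\langle a,a'\rangle|\le|\im\langle a,b\rangle-\im\langle a',b\rangle|+\frac1{8N}.
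\]
Since $|\im\langle a,b\rangle|\le N^{-1/2}$, the cell yields $O(N^{1/2})$ sets of $d$-diameter at most $1/N$. The total number is $O(N^{3/2})$, which suffices.

\medskip\noindent\emph{Necessity in Theorem \ref{t1}.}
Suppose that $S(V)\le(1-\delta)\log[N^2/(1+Nw)]$ along a subsequence. Let $E'$ be $E$ rounded to the nearest multiple of $1/N$. It takes at most $3(1+Nw)$ values, so that $S(V-E')\le(2-\delta/2)\log N$ for large $N$.

The semicircle density $\rho_0$ exceeds $1/4$ on $[-1,1]$. By (\ref{holder}) and the continuity of $m_A(z)$ in the spectral measure of $A$ for $\im z>0$, there is a $\Lambda$, independent of $N$, such that $\rho_{H_0}\ge1/4$ on $[-1,1]$ whenever $\|H_0\|\le2\Lambda$. We apply Theorem \ref{t2} to $V-E'$, with this $\Lambda$ and $\theta=1/16$. We obtain $H_0$, $\eta$ and $c$.

Fix $L>32/c$ and let $x$ be uniform on $[-\eta/2,\eta/2]$. On the event in (\ref{hole}), the number of levels of $H_0+V$ in $[E+x,E+x+L/N]$ has an $x$-average of at most $L/16$. Hence there is a deterministic $x$ for which this number is at most $L/8$ with probability at least $c/2$. For the Hamiltonian $H_0-x$, the rescaled process thus has at most $L/8$ points in $[0,L/4]$ with probability at least $c/2$.

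For the sine process the number of points in this interval has mean $L/4$ and variance at most $L/4$. The same event then has probability at most $16/L<c/2$. Therefore $V$ is not $w$-universal.

\section{Universal correlations from few matrices}

We replace the Gaussian ensemble by a finite sample from it, following a standard idea in derandomization \cite{Newman}. To treat all $H_0$ at once with the optimal number of matrices, we need a concentration estimate with exponent of order $N$.

Let $f\ge0$ be Lipschitz and supported in $[-L,L]$, let $h>0$ be fixed, and put
\begin{equation}
F(H)=\frac1{2h}\int_{-h}^h\exp\Big(-\sum_af(N(\lambda_a-y))\Big)dy .
\end{equation}
We shall show that for every $\varepsilon>0$ there is $c=c(f,h,\varepsilon)>0$ such that, for large $N$ and all $H_0$,
\begin{equation}\label{conc}
\PP\left(|F(H_0+W)-\EE F(H_0+W)|>\varepsilon\right)\le e^{-cN}.
\end{equation}
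The argument uses the convexity of the logarithmic repulsion in the gaps, as in \cite{ESY}, and Maurey's derivation of concentration from the Pr\'ekopa--Leindler inequality \cite{Maurey}.

By continuity we may assume that $H_0$ has distinct eigenvalues $e_1<\dots<e_N$. By the Itzykson--Zuber integral (see \cite{BH,Johansson}), the density $P(\lambda)$ of the ordered levels is proportional to
\[
\prod_{a<b}(\lambda_b-\lambda_a)\,\det\left[e^{-N(\lambda_a-e_b)^2/2}\right]
=\prod_{a<b}(\lambda_b-\lambda_a)\ e^{-N|\lambda-e|^2/2}\,q(\lambda).
\]
Here $q(\lambda)$ is the probability that independent Brownian bridges from $e_a$ to $\lambda_a$, of duration $1/N$, do not meet \cite{KM}. This constraint is jointly convex in $\lambda$ and in the centred bridges. Hence $q$ is log-concave, being a marginal of a log-concave function \cite{Prekopa}. In terms of the gaps $\Delta_a=\lambda_{a+1}-\lambda_a$ we obtain
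\begin{gather*}
P\left(\tfrac{\lambda+\lambda'}2\right)\ge e^{\Gamma(\lambda,\lambda')}\sqrt{P(\lambda)P(\lambda')},\\
\Gamma=\frac N8|\lambda-\lambda'|^2+\sum_a\log\cosh\left(\tfrac12\log\frac{\Delta_a}{\Delta'_a}\right).
\end{gather*}
If $\Gamma\ge cN$ on a product of two sets, the Pr\'ekopa--Leindler inequality shows that the product of their probabilities is at most $e^{-2cN}$. We take for one set the event that $F$ lies on a given side of its median. As $0\le F\le1$, (\ref{conc}) will follow if, for small $c$ and large $N$,
\begin{equation}\label{det}
\Gamma(\lambda,\lambda')\le cN\quad\Longrightarrow\quad|F(\lambda)-F(\lambda')|\le\varepsilon/2 .
\end{equation}

For a finite configuration $X$ put
\[
\Theta(X)=\int_{\mathbb R}\left(1-e^{-\sum_{x\in X}f(x-y)}\right)dy .
\]
If $X$ is cut into a left and a right part, $\Theta(X)$ differs from the sum of their values by at most $2L$. For at most $k$ points, $\Theta$ is a Lipschitz function of the gaps, and does not depend on a gap once it exceeds $2L$. It therefore changes by at most $C_k\tau$ if each gap is multiplied by a factor in $[e^{-\tau},e^\tau]$, with $\tau\le1$.

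Suppose that $\Gamma\le cN$, and let $I=\{a:|\lambda_a|\le h\}$. Since $|\lambda_a-\lambda'_a|\le\sqrt{8c}$ for all $a$,
\[
2hN(1-F(\lambda'))=\Theta(N\lambda'_I)+O(N\sqrt c+L),
\]
and the same holds for $\lambda$. The ratio $\Delta_a/\Delta'_a$ lies outside $[e^{-\tau},e^\tau]$ for at most $cN/\log\cosh(\tau/2)$ indices. We cut both configurations at these indices and at every $k$-th index. This gives
\[
\frac{|\Theta(N\lambda_I)-\Theta(N\lambda'_I)|}N\le\frac{4L}k+\frac{4Lc}{\log\cosh(\tau/2)}+C_k\tau .
\]
Choosing $k$, then $\tau$, then $c$, we obtain (\ref{det}) and hence (\ref{conc}).

\medskip\noindent\emph{The sample.}
We may assume that $\omega_N\le\log N$. Let $W_1,\dots,W_K$ be independent GUE matrices, with $K=\lfloor\frac18\omega_NN\log N\rfloor$. With probability tending to one, all have norm at most $3$. For a given $H_0$, the probability that more than $\varepsilon K$ of them realize the event in (\ref{conc}) is at most $2^Ke^{-c\varepsilon NK}$.

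For fixed $\Lambda\ge1$, the ball $\|H_0\|\le\Lambda$ has an $N^{-3}$-net with at most $(3\Lambda N^3)^{N^2}$ elements. Moreover $F$ has Lipschitz constant $O(N^2)$ for the operator norm. As $NK/(N^2\log N)\to\infty$, with probability tending to one
\begin{equation}\label{unif}
\sup_{\|H_0\|\le\Lambda}\Big|\frac1K\sum_{i=1}^KF(H_0+W_i)-\EE F(H_0+W)\Big|\le3\varepsilon .
\end{equation}

Let $\mathcal L_f(\rho)$ be the mean of $\exp(-\sum f(x))$ for the sine process scaled to density $\rho>0$. It is continuous in $\rho$. Property b) holds for arbitrary sequences, and is therefore uniform over bounded $H_0$ with density bounded below. Together with (\ref{holder}) it gives
\begin{equation}\label{mean}
\lim_{h\to0}\ \limsup_{N\to\infty}\ \sup_{\|H_0\|\le\Lambda,\ \rho_{H_0}(0)\ge1/\Lambda}
\left|\EE F(H_0+W)-\mathcal L_f(\rho_{H_0}(0))\right|=0 .
\end{equation}

We enumerate the piecewise linear $f\ge0$ with compact support and rational vertices. Their Laplace functionals determine convergence in law. At stage $k$ we take the first $k$ of them, $\Lambda=k$ and $\varepsilon=1/k$. We choose $h\le1/k$ so that the upper limit in (\ref{mean}) is less than $1/k$ for these $f$. We then let $k$ grow with $N$ slowly enough, and freeze matrices $W_1,\dots,W_K$ of norm at most $3$ which satisfy (\ref{unif}).

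This defines $h=h_N\to0$. Let $i$ be uniform on $\{1,\dots,K\}$ and $s$ uniform on $[-h,h]$. By (\ref{unif}) and (\ref{mean}), the potential $W_i+s$ is $0$-universal, as one sees along subsequences on which $\rho_{H_0}(0)$ converges. Conditioning on $E$ and replacing $H_0$ by $H_0-E$, we find that it is also $w$-universal.

\medskip\noindent\emph{Proof of Theorem \ref{t3}.}
Let $s'$ be $s$ rounded to the nearest multiple of $h(w+1/N)$, and put $V=W_i+s'$. We may write $s'-s=\sigma_1+\sigma_2$, where $\sigma_1,\sigma_2$ are functions of $s$ with $|\sigma_1|\le hw$ and $|\sigma_2|\le h/N$. The term $\sigma_2$ moves the rescaled points by $O(h)$. The term $\sigma_1$ is absorbed by replacing $E$ by $E-\sigma_1$. This changes the conditional law of $E$ by at most $h$ in total variation. By (\ref{holder}), it changes the scale factor by a ratio $1+o(1)$.

Hence $V$ is $w$-universal. The variable $s'$ takes at most $8N/(1+Nw)$ values, which gives the stated count, and $\|V\|\le4$ once $h$ is small.

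\medskip\noindent\emph{Sufficiency in Theorem \ref{t1}.}
With $\omega_N=\log N$, this potential has entropy at most $(1+o(1))\log[N^2/(1+Nw)]$. Replace it by the zero matrix with a probability $\varepsilon_N\to0$. The result is still $w$-universal, and its entropy is at most $(1-\varepsilon_N)S(V)+\log2$. Under (\ref{threshold}), $\varepsilon_N$ can be chosen so that this is at most $S_N$ for large $N$.

\section{Conclusion}

The sine law for an arbitrary bounded $H_0$ requires an entropy $(2+o(1))\log N$ at a fixed energy, and no more. It is realized by $N^{1+o(1)}$ frozen matrices and a random scalar shift. Below this entropy, a small deterministic term defeats any distribution of the potential. This gives a sharp limit, in terms of entropy, to the insensitivity to that distribution proposed in \cite{BH}. It does not bear on the continuous invariant ensembles considered there.

Theorem \ref{t1} is exact for the entropy. For the number of values at a fixed energy, our bounds are $N^{2-o(1)}$ and $\omega_NN^2\log N$. We have not given an explicit optimal potential, and we have not decided whether three or more Lipschitz parameters can suffice.

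\end{document}
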